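# How Concave Can SCAD Be? A Sharp Threshold for Regularization Parameter Selection by AIC

Claude

*Autonomous unpublished manuscript*

## Abstract

The regularization parameter of SCAD is routinely chosen by $AIC$, $AIC_c$, $C_p$ or $GCV$, with the number of non-zero coefficients used as the degrees of freedom. We ask how large the second SCAD parameter $a$ must be for this practice to be reliable over the entire regularization path. Let $c$ be a lower bound on the eigenvalues of the standardized Gram matrix. Convexity of the objective is governed by $(a-1)c$, but we show that efficiency is governed by $\Theta=(a-1)c^2$. If $\Theta>2$, then for every design and mean in the class considered, the selected loss is asymptotically at most $\Theta/(\Theta-2)$ times the optimal loss. If $\Theta\le 1/e$, the ratio can diverge even though the objective is convex. The constant $1/e$ is sharp as $c\to0$, and the worst-case ratio tends to one if and only if $\Theta\to\infty$. In particular, the rule that raises $a$ above 3.7 just enough to restore convexity has infinite worst-case inefficiency whenever it takes effect. The main tool is a dimension-free bound on the degrees of freedom that the count omits.

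## 1 Introduction

The SCAD estimator of Fan and Li (2001) minimizes
$$
\frac1{2n}\|y-X\beta\|^2+\sum_{j=1}^{d_n}p_\lambda(|\beta_j|),\qquad 
p_\lambda'(t)=\min\Big\{\lambda,\frac{(a\lambda-t)_+}{a-1}\Big\},\quad p_\lambda(0)=0. \tag{1}
$$
The parameter $\lambda$ controls the amount of regularization, and $a>2$ controls the concavity of the penalty. Typically $\lambda$ is selected by an information criterion that charges for each non-zero coefficient, while $a$ is fixed at 3.7.

Flynn, Hurvich and Simonoff (2013) (hereafter FHS), extending Zhang, Li and Tsai (2010), proved that $AIC$, $AIC_c$, $C_p$ and $GCV$ are asymptotically loss efficient in misspecified models. Their assumptions keep each penalized fit close to a least squares fit and place no restriction on $a$. Their simulations search the whole path, and there $a$ matters a great deal. They recommend
$$
a=\max(3.7,\;1+1/c^*), \tag{2}
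$$
where $c^*$ is the smallest eigenvalue of $X'X/n$, because this makes (1) convex (Breheny and Huang, 2011). Even so, in one of their experiments the median loss ratio of $AIC$ rises from 1.49 to 1.84 as $n$ goes from 100 to 400, and they note that (2) may not be the best choice. This suggests a quantitative question: *for a given degree of collinearity, how large must $a$ be before counting coefficients is safe?*

It is known that the count is biased. It is unbiased for the degrees of freedom of the Lasso (Zou, Hastie and Tibshirani, 2007), but concave penalties add a further term (Zhang, 2010; Mazumder, Friedman and Hastie, 2011). Sakata (2018) evaluated that term for iid Gaussian designs by the replica method and observed that $AIC$ underestimates the prediction error of SCAD. Wang, Li and Tsai (2007) showed that $GCV$ overfits in the sense of variable selection. Guarantees for tuning by unbiased risk estimates are given by Bellec and Zhang (2021) for finite families, and by Miolane and Montanari (2021) for the Lasso with Gaussian designs. To our knowledge, no earlier work determines how much loss the bias of the count can cause.

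We find that the answer depends on $(a-1)c^2$, where $c$ is a lower bound on $c^*$. First, we bound the omitted degrees of freedom by the variance of the fit, with no sparsity assumption and no dependence on the dimension. Second, we convert this into a bound on the loss ratio over the whole path. Third, we construct designs showing that the threshold cannot be improved. For small $c$, the boundary between bounded and unbounded inefficiency lies at $a\sim1/(ec^2)$, far above the convexity boundary $a\sim1/c$.

Section 2 gives the setting and the upper bounds, Section 3 gives the lower bounds, and Section 4 discusses their consequences. Proofs are in Appendices A and B.

## 2 Gaussian Model

Let $y=\mu+\varepsilon$, where $\mu\in\mathbb R^n$ is unknown and $\varepsilon\sim N(0,\sigma^2I)$ with $\sigma^2$ fixed and unknown. The $n\times d_n$ matrix $X$ is deterministic, and $\mu$ need not lie in its column space. Let $\hat\beta_\lambda$ minimize (1), let $d_{\alpha_\lambda}$ be its number of non-zero entries, and put
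$$
\hat\mu_\lambda=X\hat\beta_\lambda,\qquad L(\hat\beta_\lambda)=\|\mu-\hat\mu_\lambda\|^2/n .
$$
For a fixed $c\in(0,1]$ we use the following assumptions.

- **(B1)** $X'X/n$ has unit diagonal and smallest eigenvalue at least $c$.
- **(B2)** $d_n/n\to0$ and $\|\mu\|^2=O(n)$.
- **(B3)** $\inf_{\lambda\ge0}\,nE\,L(\hat\beta_\lambda)/\log^5n\to\infty$.

Assumption (B3) holds, for example, if the squared distance from $\mu$ to the column space of $X$ grows like any positive power of $n$. We write
$$
\gamma=(a-1)c,\qquad \Theta=(a-1)c^2,
$$
and always assume $\gamma\ge1$, so that (1) is convex. When $\gamma=1$ the minimizer is almost surely unique for each fixed $\lambda$. At exceptional values of $\lambda$, all minimizers are regarded as lying on the path.

### 2.1 Model Selection Procedures

Let $\hat\sigma^2_\lambda=\|y-\hat\mu_\lambda\|^2/n$ and $\tilde\sigma^2=\|y-\hat\mu_0\|^2/(n-d_n-1)$. As in FHS, the criteria are
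$$
AIC_\lambda=\log\hat\sigma^2_\lambda+\frac{2d_{\alpha_\lambda}}n,\qquad 
AIC_{c_\lambda}=\log\hat\sigma^2_\lambda+\frac{2(d_{\alpha_\lambda}+1)}{n-d_{\alpha_\lambda}-2},
$$
$$
GCV_\lambda=\frac{\hat\sigma^2_\lambda}{(1-d_{\alpha_\lambda}/n)^2},\qquad 
C_{p_\lambda}=\hat\sigma^2_\lambda+\frac{2d_{\alpha_\lambda}\tilde\sigma^2}n .
$$
Fix any one of them and let $\hat\lambda$ minimize it over all $\lambda\ge0$. The *worst-case inefficiency* $\mathcal I(a,c)$ is the infimum of the numbers $K$ such that
$$
P\Big(L(\hat\beta_{\hat\lambda})\le K\inf_{\lambda\ge0}L(\hat\beta_\lambda)\Big)\to1
$$
for every sequence $(X,\mu)$ satisfying (B1)–(B3). Thus $\mathcal I(a,c)=1$ means asymptotic loss efficiency throughout the class. All results below hold for each of the four criteria.

### 2.2 Efficiency Results

Define the true degrees of freedom and the total variance of the fit by
$$
df_\lambda=\sigma^{-2}\sum_{i=1}^n\operatorname{Cov}(y_i,\hat\mu_{\lambda i}),\qquad 
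V_\lambda=\sigma^{-2}E\|\hat\mu_\lambda-E\hat\mu_\lambda\|^2 .
$$
For a sufficiently large absolute constant $K_0\ge 2$, put
$$
\kappa(c)=\min\{2,\;e^{-1}+K_0c^{1/4}\}.
$$
The first result is non-asymptotic.

**Theorem 2.1.** *Assume (B1) and $\Theta>\kappa(c)$. For every $n$, $d_n$, $\mu$ and $\lambda$,*
$$
0\le df_\lambda-E\,d_{\alpha_\lambda}\le\frac{\kappa(c)}{2\Theta}\,V_\lambda .
$$

It is easy to bound the gap by $E\,d_{\alpha_\lambda}/(\gamma-1)$. That bound does not suffice here, because the count can exceed the risk by an unbounded factor. The variance never exceeds the risk, and this leads to the following theorem.

**Theorem 2.2.** *If $\Theta>\kappa(c)$, then*
$$
\mathcal I(a,c)\le\frac{\Theta}{\Theta-\kappa(c)} .
$$
*If $c$ is fixed and $a=a_n\to\infty$ at any rate, then $\hat\lambda$ is asymptotically loss efficient under (B1)–(B3).*

For example, $a\ge1+22/c^2$ limits the asymptotic excess loss to ten percent. The default $a=3.7$ has bounded inefficiency when $c>0.861$, and inefficiency at most $3.86$ for orthonormal predictors.

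## 3 Inefficiency Results

### 3.1 Equicorrelated Predictors

A heuristic calculation shows where $1/e$ comes from. Suppose there is no signal and all correlations equal $1-c$, with $c$ small. In units of $\sigma/\sqrt n$, a non-zero coefficient is roughly exponential in magnitude, with rate $\lambda$. It adds about $2c/\lambda^2$ to $V_\lambda$. With probability about $e^{-\lambda^2}$ it enters the concave part of the penalty, where it uses about $1/\gamma$ uncounted degrees of freedom. The bias of the criterion relative to the risk is therefore about $\lambda^2e^{-\lambda^2}/\Theta$, whose maximum is $1/(e\Theta)$. When this exceeds one, the criterion rewards fitting noise.

**Theorem 3.1.** *Suppose either that $\Theta\le1/e$, or that $\gamma=1$ and $c\le1/2.7$. Let $X'X/n=cI+(1-c)\mathbf 1\mathbf 1'$, with $d_n\to\infty$ and $d_n/n\to0$. There is $k=k(a,c)>0$ such that, for every sequence of means with $\|\mu\|^2=o(d_n)$,*
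$$
P\big(L(\hat\beta_{\hat\lambda})\ge k\sigma^2d_n/n\big)\to1,\qquad\text{while}\qquad \inf_\lambda L(\hat\beta_\lambda)\le\|\mu\|^2/n .
$$
*Consequently $\mathcal I(a,c)=\infty$.*

The second case covers rule (2) for every common correlation of at least $0.63$. The selected model then has loss at least a fixed fraction of that of the full least squares fit, however weak the signal is.

### 3.2 The Cost of a Finite Value of $a$

Above the threshold the inefficiency is bounded, but it does not vanish. Part (i) of the next theorem uses orthonormal predictors. Part (ii) uses correlated predictors that are proxies for an omitted one.

**Theorem 3.2.** *There is an absolute constant $k_0>0$ with the following properties.*

*(i) $\mathcal I(a,c)\ge1+k_0a^{-3}$ for all $a$ and $c$.*

*(ii) If $c\to0$ and $\Theta\to\theta\in(0,\infty)$, then $\liminf\mathcal I(a,c)\ge1+k_0/\theta$.*

Together with Theorem 2.2, part (ii) shows that the excess has exact order $1/\theta$ in this limit when $\theta$ is large. The results combine as follows.

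**Corollary 3.3.** *(i) For each $\delta>0$ and all sufficiently small $c$, $\mathcal I(a,c)$ is infinite when $\Theta\le1/e$ and finite when $\Theta\ge(1+\delta)/e$.*

*(ii) Along any sequence of pairs $(a,c)$, $\mathcal I(a,c)\to1$ if and only if $\Theta\to\infty$.*

*Remark 1.* These results do not contradict FHS. Their assumption (A3) requires $\sum_\alpha(nR_\alpha)^{-q}\to0$, where $R_\alpha$ is the least squares risk of subset $\alpha$ and the sum runs over all subsets. This forces the full model to be asymptotically optimal among subsets. To see this, let $N=nR_{\rm full}$, which must diverge, and suppose that $nR_\alpha\le(1-\delta)N$. Then $\alpha$ omits at least $\delta N/\sigma^2$ predictors, and each of its supersets has $nR\le2N$. The sum is then at least $2^{\delta N/\sigma^2}(2N)^{-q}\to\infty$. Assumptions (B1)–(B3) also admit problems in which regularization improves on the full model to first order.

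*Remark 2.* Theorem 2.1 relies on the linear segment of the SCAD penalty on $[0,\lambda]$. The minimax concave penalty of Zhang (2010) has no such segment. For that penalty, the conclusion of Theorem 3.1 holds for orthonormal predictors and every fixed concavity parameter greater than one. The argument is in Appendix B.

## 4 Concluding Remarks

Convexity of the SCAD objective requires $a$ of order $1/c$, whereas reliable tuning by counting coefficients requires $a$ of order $1/c^2$. Between these orders the estimator is continuous and easy to compute, yet all four criteria can select a model whose loss is arbitrarily many times the best on the path. The finite-sample correction in $AIC_c$ does not help, since the failure occurs with $d_n/n\to0$. An analyst who wants a worst-case guarantee while keeping the count can replace (2) by $a=1+K/(c^*)^2$ with $K>2$, which gives the factor $K/(K-2)$.

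Several questions remain. For fixed $c$ we have not located the critical value of $\Theta$ exactly, and we have not evaluated $K_0$ or optimized the power of $\log n$ in (B3). The proofs use Gaussian errors, and generalized linear models would need a different argument.

## Appendix A

Replace $y,X,\beta,\lambda$ by $y/\sigma,\ X/\sqrt n,\ \sqrt n\beta/\sigma,\ \sqrt n\lambda/\sigma$. Then $\sigma=1$, the columns $x_j$ have unit length, and the objective is $\frac12\|y-Xb\|^2+\sum_jp_\lambda(|b_j|)$. Write $d=d_n$, $\Sigma=X'X$ and $w=X'y$. Suppressing $\lambda$ where possible, let $b$ be the estimator and $S$ its support, and put
$$
f=Xb-\mu,\quad L=\|f\|^2,\quad R=EL,\quad H=E\,\varepsilon'f-E|S|,\quad v=\sum_j\operatorname{Var}b_j,\quad \ell=\lambda/\sqrt c .
$$
Thus $H$ is the gap in Theorem 2.1, and $cv\le V\le R$.

The condition $\Theta>\kappa(c)$ implies $\gamma>2$ and $1/\gamma\le ec$. We assume it throughout this appendix, except in Lemma A.4.

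Let $\psi(t)=\operatorname{sgn}(t)\min\{(|t|-\lambda)_+,(a-1)\lambda\}$, which is nondecreasing and 1-Lipschitz. The optimality condition is
$$
w=\Sigma b+\lambda u-\frac{\psi(b)}{a-1},\qquad u\in\partial\|b\|_1. \tag{3}
$$
The objective is strongly convex and piecewise quadratic, so $b$ is a Lipschitz, piecewise affine function of $w$. Almost everywhere, its Jacobian vanishes outside $S\times S$, and on that block it equals
$$
M=\Big(\Sigma_{SS}-\frac D{a-1}\Big)^{-1},\qquad D=\operatorname{diag}\big(1\{\lambda<|b_j|<a\lambda\}\big)_{j\in S}.
$$
Since $D/(a-1)\preceq\Sigma_{SS}/2$,
$$
\Sigma_{SS}^{-1}\preceq M\preceq2\Sigma_{SS}^{-1}\preceq(2/c)I,\qquad P_S\preceq\nabla_\varepsilon f=X_SMX_S'\preceq2P_S, \tag{4}
$$
where $P_S$ projects onto the columns of $X_S$.

We may represent $w=X'\mu+\sqrt c\,\xi+\zeta$, where $\xi\sim N(0,I_d)$ and $\zeta\sim N(0,\Sigma-cI)$ are independent. The divergence of $f$ is $|S|+\operatorname{tr}(MD)/(a-1)$. Gaussian integration by parts (Stein, 1981) therefore gives
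$$
H=\frac1\gamma\sum_jh_j,\qquad h_j=c\,E[M_{jj}D_{jj};\,j\in S]=\sqrt c\,E[\xi_j\psi(b_j)]\ge0. \tag{5}
$$
Three lemmas are needed for Theorem 2.1.

**Lemma A.1.** *Fix $w_i$ for $i\ne j$. As a function of $w_j$, the coefficient $b_j$ vanishes exactly on an interval of length $2\lambda$ and has slope at least one outside it.*

*Proof.* Let $F(t)$ be the minimum of $\frac12\beta'\Sigma\beta+\sum_{i\ne j}\{p_\lambda(|\beta_i|)-w_i\beta_i\}$ subject to $\beta_j=t$. The function $F(t)-ct^2/2$ is convex, being a partial minimum of a jointly convex function. The function $F(t)-t^2/2$ is concave, being a minimum of affine functions. Hence $F$ is differentiable and the slopes of $F'$ lie in $[c,1]$.

Now $b_j$ minimizes $F(t)+p_\lambda(|t|)-w_jt$, so it vanishes exactly when $|w_j-F'(0)|\le\lambda$. Otherwise $w_j=F'(b_j)+\operatorname{sgn}(b_j)p'_\lambda(|b_j|)$. On each half-line, the right side increases in $b_j$ with slope at most one. ∎

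**Lemma A.2.** *Let $x\sim N(m,1)$, $\ell>0$ and $s(t)=\operatorname{sgn}(t)(|t|-\ell)_+$. Suppose that $U$ is Lipschitz, that it vanishes on $[-\ell,\ell]$, and that $A=U-s$ is nondecreasing. Then*
$$
\operatorname{Cov}\big(x,s(U(x))\big)\le\operatorname{Var}U(x).
$$

*Proof.* Let $q(t)=t-s(t)$, and define the functions $T=s(U)$, $Q=q(U)$ and $Z=q-Q$. Then $U=T+Q$, $x=U-A+Q+Z$ and $ZT=0$. It follows that
$$
\operatorname{Var}U-\operatorname{Cov}(x,T)=\operatorname{Cov}(A,T)+\operatorname{Var}Q+EZ\cdot ET. \tag{6}
$$
By reflection we may assume $ET\ge0$. Let $x_1\in(\ell,2\ell]$ solve $U(x_1)=\ell$, and put $\pi=P(x\le\ell)$.

With an independent copy $\bar x$, we have $\operatorname{Cov}(A,T)=E[\{A(x)-A(\bar x)\}\{T(x)-T(\bar x)\};x>\bar x]$, and similarly for $\operatorname{Var}Q$. The integrands are nonnegative. Keeping only the event $\{x>x_1,\ \bar x\le\ell\}$ gives
$$
\operatorname{Cov}(A,T)+\operatorname{Var}Q\ge\pi\,E[AT+\ell^2;\,x>x_1]. \tag{7}
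$$
It suffices to bound $-EZ\cdot ET$ by the right side of (7). Note that $Z\ge0$ on $(0,\infty)$ and $Z\ge-\ell$ everywhere.

Suppose $m\ge0$. For $t>0$,
$$
Z(t)+Z(-t)=-Q(t)-Q(-t)\ge q(s(t))-Q(t)\ge-A(x_1).
$$
The density of $x$ is at least as large at $t$ as at $-t$, so $EZ\ge-\pi A(x_1)$. Hence $-EZ\cdot ET\le\pi A(x_1)ET_+\le\pi E[AT;x>x_1]$.

Suppose $m<0$. Then $EZ\ge-\pi\ell$, and $ET_-\ge E(-x-2\ell)_+\ge E(x-2\ell)_+$. Since $T_+=(x-2\ell+A)_+$,
$$
ET\le E[T_+-(x-2\ell)_+]=E[\min(A,T);\,x>x_1].
$$
On $\{x>x_1\}$ we have $\ell\min(A,T)\le AT+\ell^2$, which completes the proof. ∎

The next lemma says that, conditionally on the subgradient, all but $O(\tilde V)$ of the non-zero Lasso coefficients are nearly exponential, whatever the design. It starts from the joint density of the Lasso and its subgradient derived by Zhou (2014).

**Lemma A.3.** *Let $\tilde w$ be normal with covariance $\Sigma$ and any mean, and let $\tilde b$ minimize $\frac12\beta'\Sigma\beta-\tilde w'\beta+\lambda\|\beta\|_1$, where $\lambda>0$. Put $\tilde V=E\|X(\tilde b-E\tilde b)\|^2$. For every index set $\mathcal J$ and $0<\delta\le1/4$,*
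$$
\sum_{j\in\mathcal J}\lambda E(|\tilde b_j|-\lambda)_+\le\frac1{2e(1-2\delta)}\sum_{j\in\mathcal J}E\tilde b_j^2+\frac{2\lambda^2\tilde V}{\delta^2}.
$$

*Proof.* Write $\tilde w=\Sigma\tilde b+\lambda\tilde u$. Given the support $\tilde S$ and the signs, this is an injective affine function of $(\tilde b_{\tilde S},\tilde u_{\tilde S^c})$, which ranges over the product of an orthant and a cube. Condition on $(\tilde S,\tilde u)$. The vector $z=(|\tilde b_j|)_{j\in\tilde S}$ then has density proportional to $e^{-\Phi}$ on the positive orthant. Here $\Phi$ is quadratic, and its Hessian $\Sigma^\circ$ is $\Sigma_{\tilde S\tilde S}$ with rows and columns multiplied by the signs.

Let $m_j$ be the conditional mean of $z_j$, let $t_j$ be its conditional density at $0+$, and put $g_j=1-m_jt_j$. Integration by parts on the orthant gives $g_j=E[(z_j-m_j)\partial_j\Phi\mid\tilde S,\tilde u]$. Summing over $j$,
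$$
\sum_{j\in\tilde S}g_j=E\big[(z-m)'\Sigma^\circ(z-m)\mid\tilde S,\tilde u\big].
$$
By the law of total variance, $E\sum_jg_j\le\tilde V$.

Marginals of log-concave densities are log-concave (Prékopa, 1973), so $z_j$ has a nondecreasing hazard rate. Its conditional survival function therefore satisfies $\bar F(x)\le e^{-t_jx}$. This yields $g_j\ge0$ and, conditionally,
$$
\lambda E(z_j-\lambda)_+\le\lambda e^{-t_j\lambda}/t_j\le1/(et_j^2).
$$
The function $e^{-t_jx}-\bar F(x)$ lies between $0$ and $e^{-t_jx}$ and has integral $g_j/t_j$. By the Cauchy–Schwarz inequality, again conditionally,
$$
Ez_j^2=\frac2{t_j^2}-2\int_0^\infty x\{e^{-t_jx}-\bar F(x)\}\,dx\ge\frac{2(1-\sqrt{2g_j})}{t_j^2}.
$$
The coordinates with $g_j\le\delta^2$ are thus covered by the first term of the bound. The expected number of remaining non-zero coordinates is at most $\tilde V/\delta^2$, and for each of them we use $\lambda z_j\le z_j^2/(2e)+2\lambda^2$. ∎

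**Proof of Theorem 2.1.** The case $\lambda=0$ is trivial. By (5), it suffices to prove $\sum_jh_j\le\kappa(c)V/(2c)$.

Condition on $\zeta$ and on $\xi_i$ for $i\ne j$. By Lemma A.1, $U=b_j/\sqrt c$ satisfies the assumptions of Lemma A.2 as a function of a translate of $\xi_j$. Since $\sqrt c\,s(U)-\psi(b_j)$ is nondecreasing in $\xi_j$, we have conditionally
$$
\sqrt c\operatorname{Cov}(\xi_j,\psi(b_j))\le c\operatorname{Cov}(\xi_j,s(U))\le\operatorname{Var}b_j .
$$
Taking expectations gives $\sum_jh_j\le v\le V/c$, which is the bound with constant 2.

For the other bound put $\delta=c^{1/4}$. By enlarging $K_0$ we may assume $\delta\le1/4$. Let $\pi_j=P(b_j\ne0)$ and $k=\sum_j\pi_j$. Below, $C$ denotes absolute constants.

*Step 1: the expected model size.* Let bars denote an independent copy. By (3) and the monotonicity of $\psi$,
$$
k\le k+H=\tfrac12E(w-\bar w)'(b-\bar b)\le V+\lambda E\|b-\bar b\|_1\le V+2\lambda\sqrt{kv}.
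$$
Hence
$$
k\le2V+4\lambda^2v\le4V(1+\ell^2). \tag{8}
$$

*Step 2: frequently selected coordinates.* On $\{j\in S\}$, the derivative of $b_j$ as $y$ moves along $x_j$ is $(M\Sigma_{SS})_{jj}=1+M_{jj}D_{jj}/(a-1)\ge1$. Thus $\operatorname{sd}(b_j)\ge\operatorname{Cov}(x_j'\varepsilon,b_j)\ge\pi_j$. If $\pi_j>\delta$, it follows that
$$
h_j\le\sqrt c\operatorname{sd}(b_j)\le\delta\operatorname{Var}b_j .
$$

*Step 3: rarely selected coordinates.* Let $\mathcal J=\{j:\pi_j\le\delta\}$ and $B=\sum_{\mathcal J}Eb_j^2$. Since $(Eb_j)^2\le\pi_jEb_j^2$, we have $B\le v/(1-\delta)$. If $\lambda\ge4$, then (4) and (5) give $h_j\le2P(|b_j|>\lambda)\le Eb_j^2/8$. Together with Step 2, this proves the theorem in that case.

Suppose $\lambda<4$. Using $|\xi_j|\le\ell+(|\xi_j|-\ell)_+$,
$$
h_j\le\lambda E(|b_j|-\lambda)_++\big\{c\,E(|\xi_j|-\ell)_+^2\,Eb_j^2\big\}^{1/2}.
$$
Lemma A.1 implies $\pi_j\ge P(|\xi_j|>\ell)$, so $E(|\xi_j|-\ell)_+^2\le C\pi_j/(1+\ell^2)$. By (8) and the Cauchy–Schwarz inequality,
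$$
\sum_{\mathcal J}h_j\le\sum_{\mathcal J}\lambda E(|b_j|-\lambda)_++CV. \tag{9}
$$

*Step 4: comparison with a Lasso.* Define $\tilde b$ as in Lemma A.3 with $\tilde w=w+E\psi(b)/(a-1)$, and let $\Delta=b-\tilde b$. Subtracting the two optimality conditions and using the monotonicity of the subgradient,
$$
c\|\Delta\|^2\le\|X\Delta\|^2\le\|\psi(b)-E\psi(b)\|\,\|\Delta\|/(a-1).
$$
Therefore $E\|\Delta\|^2\le v/\gamma^2$ and $E\|X\Delta\|^2\le V/\gamma^2$, and so $\tilde V\le4V$. Also
$$
\lambda(|b_j|-\lambda)_+\le\lambda(|\tilde b_j|-\lambda)_++|b_j||\Delta_j|.
$$
Lemma A.3 and (9) now give
$$
\sum_{\mathcal J}h_j\le\frac{(\sqrt B+\sqrt v/\gamma)^2}{2e(1-2\delta)}+\frac{\sqrt{Bv}}\gamma+\frac{CV}{\delta^2}\le\Big(\frac1{2e}+C\delta\Big)\frac Vc,
$$
where we used $c=\delta^4$ and $1/\gamma\le ec$. Adding the contribution from Step 2 completes the proof. ∎

The next lemma reduces the four criteria to a common form. It requires only $\gamma\ge1$.

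**Lemma A.4.** *Assume (B1) and (B2). Minimizing any of the four criteria is equivalent to minimizing $\Gamma_\lambda(|S|)$, where $\Gamma_\lambda(k)$ is nondecreasing in $k\in[0,d]$ and*
$$
\Gamma_\lambda(k)=\|\varepsilon\|^2+L-2\varepsilon'f+2k+r_\lambda(k).
$$
*Uniformly in $\lambda$, the remainder is $o_p(d+L)$ for $k\le d$, and is $o_p(1+L)$ for $k\le\min\{d,3\sqrt{dL}\}$.*

*Proof.* The residual sum of squares is $RSS=\|\varepsilon\|^2+L-2\varepsilon'f$. Comparing the objective with its value at zero gives $RSS\le\|y\|^2=O_p(n)$. If $\Pi$ projects onto the span of $X$ and $\mu$, then
$$
|\varepsilon'f|\le\|\Pi\varepsilon\|\sqrt L,\qquad\|\Pi\varepsilon\|^2=d+O_p(\sqrt d). \tag{10}
$$
For $AIC$, $GCV$ and $AIC_c$, take $\Gamma_\lambda(k)$ to be $RSS$ multiplied respectively by
$$
e^{2k/n},\qquad(1-k/n)^{-2},\qquad\exp\Big\{\frac{2(k+1)}{n-k-2}-\frac2{n-2}\Big\}.
$$
Each factor is $1+2k/n+O((k^2+1)/n^2)$.

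For $C_p$, take $\Gamma_\lambda(k)=RSS+2k\tilde\sigma^2$. The squared distance from $\mu$ to the column space of $X$ is at most $L$, so $|\tilde\sigma^2-1|\le O_p(n^{-1/2})+2L/n$. In all four cases,
$$
|r_\lambda(k)|\le O_p(1)\Big\{\frac k{\sqrt n}+\frac{k(L+\sqrt{dL})}n+\frac{k^2+1}n\Big\},
$$
and both claims follow from $d/n\to0$. ∎

**Proof of Theorem 2.2.** Constants may now depend on $c$, but not on $a$ or $\lambda$. Let $R_*=\inf_\lambda R$, which is at most $\|\mu\|^2$. Put $q=\log n$, $\iota=(q^5/R_*)^{1/4}\to0$ and $t_n=\iota q^{-3/2}$. For large $n$, $t_n\ge1/n$. We work with the smoothed count
$$
N=\sum_j\min(|b_j|/t_n,1)\le|S|.
$$

*Moments of the model size.* By (4), $\sqrt L$ is a 2-Lipschitz function of $\varepsilon$, so $\|L\|_{L^{4q}}\le CR$. Let $Z=\max_\alpha\|\Pi_\alpha\varepsilon\|^2/(|\alpha|+1)$, where $\Pi_\alpha$ projects onto the span of $\mu$ and the columns in $\alpha$. A chi-squared union bound gives $\|Z\|_{L^{4q}}\le Cq$, and
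$$
\varepsilon'f\le\{L(|S|+1)Z\}^{1/2}\le(|S|+1)/4+LZ .
$$
By (4), the map $\varepsilon\mapsto\varepsilon+f$ is injective and Lipschitz, with Jacobian determinant at least $2^{|S|}$. A Gaussian change of variables, a device going back to Ramer (1974), gives
$$
E\big[2^{|S|}\exp(-\varepsilon'f-L/2)\big]\le1.
$$
Hence $Z'=(|S|\log2-\varepsilon'f-L/2)_+$ satisfies $P(Z'>z)\le e^{-z}$. It follows that $|S|\le C(1+L+LZ+Z')$, and so $\||S|\|_{L^{2q}}\le CRq$.

*The smoothing error.* The normal hazard rate at $z$ is at most $1+z_+$. Conditioning on everything except $\xi_j$ and applying Lemma A.1,
$$
P(0<|b_j|<t_n)\le Ct_n\sqrt q\,P(b_j\ne0)+2n^{-2}.
$$
The last term covers the case in which the relevant threshold for $\pm\xi_j$ exceeds $2\sqrt q$. Summing over $j$,
$$
E(|S|-N)\le C\iota R. \tag{11}
$$

*Concentration.* For a locally Lipschitz function $F$ of a standard Gaussian vector and $q\ge2$,
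$$
\|F-EF\|_{L^q}\le C\sqrt q\,\big\|\|\nabla F\|\big\|_{L^q}
$$
(Pisier, 1986). By (4),
$$
\|\nabla L\|^2\le16L,\qquad\|\nabla(\varepsilon'f)\|^2\le2L+8(|S|+1)Z,\qquad\|\nabla N\|^2\le\frac{4|S|}{ct_n^2}.
$$
Each of $L$, $\varepsilon'f$ and $N$ therefore differs from its mean by at most $C\sqrt R\,q^{5/2}/\iota\le C\iota R$ in $L^q$. By Markov's inequality and a union bound, the three deviations are $o_p(R)$ uniformly over the grid $n^{-5}\mathbb Z\cap[0,n]$.

Subtracting (3) at two values $\lambda$ and $\lambda'$ shows that $b$ and $Xb$ change by at most $C\sqrt d\,|\lambda-\lambda'|$. With probability tending to one, $\|y\|\le n$ and $\|\varepsilon\|\le n$. On this event $b=0$ for $\lambda\ge n$, and moving any $\lambda$ to its nearest grid point $\lambda^\circ$ changes $L$, $\varepsilon'f$ and $N$ by $o(1)$. Using (11), we obtain, uniformly over $\lambda\ge0$,
$$
L_\lambda=R_{\lambda^\circ}\{1+o_p(1)\},\qquad\varepsilon'f_\lambda-N_\lambda=H_{\lambda^\circ}+o_p(R_{\lambda^\circ}).
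$$
Moreover $E|S|\le E\varepsilon'f\le\sqrt{dR}$ and $\min(d,R)\le\sqrt{dR}$. Hence $N_\lambda\le3\sqrt{dL_\lambda}$ for all $\lambda$, with probability tending to one.

*Conclusion.* Lemma A.4 and Theorem 2.1 give, uniformly in $\lambda$,
$$
\Gamma_\lambda(|S|)-\|\varepsilon\|^2\ge\Gamma_\lambda(N)-\|\varepsilon\|^2\ge\{1-\kappa(c)/\Theta-o_p(1)\}L_\lambda .
$$
At the grid point that minimizes $R$, (11) and Markov's inequality give $|S|=N+o_p(R)$. At that point,
$$
\Gamma_\lambda(|S|)-\|\varepsilon\|^2=R-2H+o_p(R)\le\{1+o_p(1)\}\inf_\lambda L_\lambda .
$$
Comparing the last two displays proves both assertions. ∎

## Appendix B

We keep the scaling of Appendix A. From now on $\xi$ is a scalar standard normal variable with density $\phi$. Put $G_0(t)=P(\xi>t)$ and $G_i(t)=E(\xi-t)_+^i$ for $i=1,2$, and let
$$
W_\lambda=RSS+2|S|-\|\varepsilon\|^2=L-2\varepsilon'f+2|S|.
$$
By (10), $W_\lambda\ge L_\lambda/2-O_p(d)$ uniformly in $\lambda$. Lemma A.4 then shows that, whenever $L_{\lambda_1}=O_p(d)$,
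$$
L_{\hat\lambda}=O_p(d)\qquad\text{and}\qquad W_{\hat\lambda}\le W_{\lambda_1}+o_p(d). \tag{12}
$$
To meet (B3) in the examples, we take $d$ of order $\sqrt n$ and add to $\mu$ a component of squared norm $\sqrt d$ that is orthogonal to everything else in the construction. This changes $L$ and $W$ by $o_p(d)$.

After a rotation, a block of $m$ equicorrelated columns can be written as $x_j=\sqrt{1-c}\,\mathbf e_0+\sqrt c\,\mathbf e_j$, where $\mathbf e_0,\dots,\mathbf e_m$ are coordinate vectors. Let $r_0$ be the residual in coordinate $0$, and put $U_j=\sqrt c\,b_j$ and $\nu=\sqrt{(1-c)/c}\;r_0$. The optimality conditions become
$$
U_j=\eta(y_j+\nu),\qquad\sum_{j=1}^mU_j+\frac{c\,\nu}{1-c}=\sqrt{\frac c{1-c}}\;y_0, \tag{13}
$$
where
$$
\eta(z)=\operatorname{sgn}(z)\Big[(|z|-\ell)_++\min\Big\{\frac{(|z|-(1+c)\ell)_+}{\gamma-1},\ \ell\Big\}\Big].
$$
When $\gamma=1$, the second term is a jump of size $\ell$, and intermediate values are allowed at the jump. The formula for $\eta$ with $c=1$ is the usual SCAD rule for orthonormal columns.

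**Proof of Theorem 3.1.** Take $m=d$ and $\lambda=1$, so that $\ell=c^{-1/2}$. Since $\|\mu\|^2=o(d)$, the empirical law of $y_1,\dots,y_d$ converges in probability to $N(0,1)$, together with its second moment.

Divide the second equation in (13) by $d$. Its right side tends to zero. Its left side is monotone in $\nu$, and for fixed $\nu$ it tends to $E\eta(\xi+\nu)$, which has the sign of $\nu$. Hence $\nu\to_p0$, $L_1=O_p(d)$, and
$$
W_1/d\to_p\bar W=E\{\xi-\eta(\xi)\}^2+2P(|\xi|>\ell)-1 .
$$
We show that $\bar W<0$.

For soft thresholding the same expression equals $2G_2(\ell)$. The squared residuals of the two rules differ only when $|\xi|=\ell+(1+x)/\ell$ with $x>0$. There the squared SCAD residual is $\ell^2\{1-cx/(\gamma-1)\}_+^2\le\ell^2e^{-\rho x}$, where $\rho=2c^2/(\Theta-c)$, while that of soft thresholding is $\ell^2$. Changing variables gives
$$
\frac{\ell^3\,\bar W}{2\phi(\ell)}\le J_2-c^{-2}e^{-1-c/2}A, \tag{14}
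$$
where
$$
J_i=\int_0^\infty x^ie^{-x-cx^2/2}dx,\qquad A=\int_0^\infty(1-e^{-\rho x})\omega(x)\,dx,\qquad\omega(x)=e^{-(1+c)x-cx^2/2}.
$$

Integration by parts gives $J_0+cJ_1=1$, $J_1+cJ_2=J_0$ and $J_2\le2J_1$. Hence $J_2\le2/(1+3c)$.

The densities proportional to $\omega$ and to $(1-e^{-\rho x})\omega$ have decreasing ratios to $e^{-x}$ and $xe^{-x}$, respectively. Their means are therefore at most 1 and 2. With $\Omega=\int_0^\infty\omega$, two further integrations by parts give
$$
1=\int_0^\infty(1+c+cx)\omega\le(1+2c)\Omega,
$$
$$
\rho(\Omega-A)=\int_0^\infty(1-e^{-\rho x})(1+c+cx)\omega\le(1+3c)A .
$$
Consequently
$$
A\ge\frac{2c^2}{(1+2c)\{(1+3c)(\Theta-c)+2c^2\}}.
$$
This also holds when $\gamma=1$, where $\rho=\infty$ and $A=\Omega$. By (14), $\bar W<0$ provided that
$$
e^{1+c/2}\{(1+3c)(\Theta-c)+2c^2\}<\frac{1+3c}{1+2c}. \tag{15}
$$

If $\gamma=1$ and $c\le1/2.7$, the left side of (15) is $2c^2e^{1+c/2}<1$. If $\Theta\le1/e$, then $c\le1/e$ and the left side is at most $e^{c/2}\{1+(3-e)c-ec^2\}$. Its logarithm is at most
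$$
(3.5-e)c-ec^2<c-3c^2\le\frac c{1+3c}\le\log\frac{1+3c}{1+2c},
$$
where the strict inequality holds because $(3-e)c<e-2.5$. Thus (15) holds in both cases.

Finally, (10) and (12) give $-2\|\Pi\varepsilon\|\sqrt{L_{\hat\lambda}}\le W_{\hat\lambda}\le\{\bar W+o_p(1)\}d$. Hence $L_{\hat\lambda}\ge\{\bar W^2/4-o_p(1)\}d$. The null fit lies on the path and has loss $\|\mu\|^2$. ∎

**Proof of Remark 2.** With orthonormal columns and concavity parameter $g>1$, the rule is $\eta(z)=\operatorname{sgn}(z)\min\{g(|z|-\lambda)_+/(g-1),|z|\}$. Gaussian integration by parts gives
$$
\bar W=E\eta(\xi)^2-\frac2{g-1}P(\lambda<|\xi|<g\lambda).
$$
The first term is at most $2g^2(g-1)^{-2}\lambda^{-2}P(|\xi|>\lambda)$, so $\bar W<0$ for large fixed $\lambda$. Lemma A.4 uses no property of the penalty beyond $RSS\le\|y\|^2$, so the last paragraph of the preceding proof applies. ∎

**Proof of Theorem 3.2(i).** Use orthonormal columns, which satisfy (B1) for every $c$. Let the coefficients of $\mu$ be the $j/(d+1)$ quantiles of $N(0,s^2-1)$, where $s^2=4a^3$. Put $t=\lambda/s$, and let $\rho_t(z)$ be the residual of the orthonormal SCAD rule at threshold $t$. Define
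$$
A(t)=E\rho_t(\xi)^2,\quad B(t)=E\,\xi\rho_t(\xi),\quad F(t)=P(|\xi|\le t),\quad Q(t)=E[\xi^2;|\xi|\le t].
$$
The empirical law of the pairs of coefficients and errors converges in probability to a product of normal laws, together with its second moments. The functions $\rho_t$ are uniformly Lipschitz and vanish at zero. Therefore, uniformly in $\lambda$,
$$
L_\lambda/d=1+s^2A(t)-2B(t)+o_p(1),\qquad W_\lambda/d=1+s^2A(t)-2F(t)+o_p(1).
$$
Now $\rho_t(z)=z$ for $|z|\le t$, $\rho_t(z)=0$ for $|z|\ge at$, and $|\rho_t(z)|\le\min(|z|,t)$. Thus
$$
Q(t)\le A(t)\le t^2F(at)\le at^2F(t),\qquad B(t)\le Q(at)\le a^3Q(t).
$$
At $t_1=1/(2a^2)$ we get $W/d\le1-F(t_1)+o_p(1)$. By (12), $2F(\hat\lambda/s)\ge F(t_1)-o_p(1)$. Since $t_1<1/8$, we have $2F(t_1/3)<F(t_1)$, so $\hat\lambda/s\ge t_1/3$ with probability tending to one. Hence
$$
L_{\hat\lambda}/d\ge1+2a^3Q(t_1/3)-o_p(1)\ge1+k_0a^{-3}-o_p(1),
$$
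whereas $L_0/d\to_p1$. ∎

**Proof of Theorem 3.2(ii).** We first fix $(a,c)$ with $c$ small, so that $\gamma\ge2$, and let $n\to\infty$. Put
$$
\tau=c^{-1/2},\qquad g=G_2(\tau),\qquad\omega_0=\frac{e^{-2}}{4\theta G_2(2)}.
$$
The design has two mutually orthogonal blocks. The first consists of $m=\lfloor\sqrt n\rfloor$ equicorrelated columns, and its mean is $\sqrt{(1-c)/c}\;G_1(\tau)\,m\,\mathbf e_0$. Thus the signal is the omitted common factor. The second block consists of $\lceil\omega_0gm\rceil$ orthonormal columns on new coordinates, with zero mean. Assumptions (B1) and (B2) hold.

*The limit in $n$.* Define $\nu_\lambda$ by $E\eta(\xi+\nu_\lambda)=G_1(\tau)$, and let $U_\lambda=\eta(\xi+\nu_\lambda)$. Put
$$
h_\lambda=\frac{P\{(1+c)\ell<|\xi+\nu_\lambda|<ac\ell\}}{\gamma-1}.
$$
Let $r_2(\lambda)$ and $w_2(\lambda)$ be the limiting contributions of a second-block column to $L$ and $W$. Both equal $2G_2(\lambda)+O(1/a)$ uniformly in $\lambda$, and $r_2(\lambda)\ge2G_2(\lambda)$. Set
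$$
\mathcal L(\lambda)=EU_\lambda^2+\omega_0g\,r_2(\lambda),\qquad\mathcal W(\lambda)=EU_\lambda^2-2h_\lambda+\omega_0g\,w_2(\lambda).
$$
For fixed $\lambda$, the monotonicity argument used for Theorem 3.1 gives $\nu\to_p\nu_\lambda$. Gaussian integration by parts then gives $L_\lambda/m\to_p\mathcal L(\lambda)$ and $W_\lambda/m\to_p\mathcal W(\lambda)$.

At $\hat\lambda$, (12) gives $\nu=O_p(\sqrt m)$ and $m^{-1}\sum_jU_j^2=O_p(1)$. The function $x\mapsto\eta(x+\nu)$ is 2-Lipschitz, so its value at zero is $O_p(1)$. The law of large numbers for $U$, $U^2$ and $\xi U$ holds uniformly over 2-Lipschitz functions $U$ that are bounded at zero. It also holds uniformly over indicators of intervals. By (13), the population mean of $\eta(\xi+\nu)$ is therefore $G_1(\tau)+o_p(1)$.

This mean is at most $2G_1(\ell-\nu)$, and its derivative in $\nu$ is at least $G_0(\ell-\nu)$. The derivative is thus bounded below wherever the mean exceeds $G_1(\tau)/2$, and so $\nu-\nu_{\hat\lambda}\to_p0$. Coordinate $0$ contributes at least $-\varepsilon_0^2$ to both $L$ and $W$. Hence
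$$
L_{\hat\lambda}/m\ge\mathcal L(\hat\lambda)-o_p(1),\qquad W_{\hat\lambda}/m\ge\mathcal W(\hat\lambda)-o_p(1). \tag{16}
$$

*A bound for every $\lambda$.* Compare $Y=(U_\lambda)_+$ with $Y_0=(\xi-\tau)_+$, as functions of $\xi$. We have $EY\ge EY_0$, and $Y$ has slope at least one wherever it is positive. Hence either $Y=Y_0$, or there is a point $x_0$ with $Y\le Y_0$ to its left and $Y\ge Y_0$ to its right. In the second case,
$$
Y^2-Y_0^2\ge(Y-Y_0)\{Y(x_0)+Y_0(x_0)\}.
$$
In both cases $EU_\lambda^2\ge g$, so
$$
\mathcal L(\lambda)/g\ge1+2\omega_0G_2(\lambda)\qquad\text{for all }\lambda\ge0. \tag{17}
$$

*The limit in $c$.* Now let $c\to0$ and $\Theta\to\theta$, so that $\gamma\to\infty$. For fixed $x$ and $i=0,1,2$,
$$
G_i(\tau+x/\tau)\sim i!\,\tau^{-i}e^{-x}G_0(\tau),\qquad G_i(2\tau)=o(g).
$$
Let $\lambda\ge2$, so that $\ell\ge2\tau$. With $t=\ell-\nu$ and $B=\gamma/(\gamma-1)\to1$,
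$$
G_1(t)-BG_1(2\ell-t)\le E\eta(\xi+\nu)\le BG_1(t).
$$
Evaluating these bounds at $t=\tau\pm x/\tau$ shows that $t_\lambda=\ell-\nu_\lambda$ equals $\tau+o(1/\tau)$, uniformly in $\lambda\ge2$. Thus
$$
EU_\lambda^2\sim g\sim2cG_0(\tau),\qquad(\gamma-1)h_\lambda=G_0(t_\lambda+\lambda/\tau)+O(G_0(2\tau)).
$$
Since $G_0$ is monotone, it follows that, uniformly in $\lambda\ge2$,
$$
\frac{\mathcal L(\lambda)}g=1+2\omega_0G_2(\lambda)+o(1),\qquad\frac{\mathcal W(\lambda)}g=1-\frac{e^{-\lambda}}\theta+2\omega_0G_2(\lambda)+o(1).
$$
In particular, $\mathcal W(2)/g\to1-e^{-2}/(2\theta)$, while $\mathcal W(\lambda)/g\ge1-e^{-3}/\theta-o(1)$ for $\lambda\ge3$. The first limit is strictly smaller. For small $c$, (12) and (16) therefore give $P(\hat\lambda<3)\to1$. By (16) and (17),
$$
L_{\hat\lambda}/(gm)\ge1+2\omega_0G_2(3)-o_p(1).
$$
On the other hand, a large fixed $\lambda$ makes $\mathcal L(\lambda)/g$ arbitrarily close to one as $c\to0$. Since $2\omega_0G_2(3)$ is a positive absolute constant divided by $\theta$, the result follows. ∎

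**Proof of Corollary 3.3.** Part (i) follows from Theorems 2.2 and 3.1, because $\kappa(c)\to1/e$. Sufficiency in part (ii) follows from Theorem 2.2. For necessity, pass to a subsequence along which $\Theta\to\theta<\infty$. If $a$ is bounded along a further subsequence, apply Theorem 3.2(i). Otherwise $c\to0$, and we apply Theorem 3.2(ii) if $\theta>0$ or Theorem 3.1 if $\theta=0$. ∎

## References

Bellec, P. C. and Zhang, C.-H. (2021). Second-order Stein: SURE for SURE and other applications in high-dimensional inference. *Annals of Statistics*, 49, 1864–1903.

Breheny, P. and Huang, J. (2011). Coordinate descent algorithms for nonconvex penalized regression, with applications to biological feature selection. *Annals of Applied Statistics*, 5, 232–253.

Fan, J. and Li, R. (2001). Variable selection via nonconcave penalized likelihood and its oracle properties. *Journal of the American Statistical Association*, 96, 1348–1360.

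Flynn, C. J., Hurvich, C. M. and Simonoff, J. S. (2013). Efficiency for regularization parameter selection in penalized likelihood estimation of misspecified models. arXiv:1302.2068.

Mazumder, R., Friedman, J. H. and Hastie, T. (2011). SparseNet: coordinate descent with nonconvex penalties. *Journal of the American Statistical Association*, 106, 1125–1138.

Miolane, L. and Montanari, A. (2021). The distribution of the Lasso: uniform control over sparse balls and adaptive parameter tuning. *Annals of Statistics*, 49, 2313–2335.

Pisier, G. (1986). Probabilistic methods in the geometry of Banach spaces. In *Probability and Analysis*, Lecture Notes in Mathematics 1206, 167–241. Springer.

Prékopa, A. (1973). On logarithmic concave measures and functions. *Acta Scientiarum Mathematicarum*, 34, 335–343.

Ramer, R. (1974). On nonlinear transformations of Gaussian measures. *Journal of Functional Analysis*, 15, 166–187.

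Sakata, A. (2018). Estimator of prediction error based on approximate message passing for penalized linear regression. arXiv:1802.06939.

Stein, C. M. (1981). Estimation of the mean of a multivariate normal distribution. *Annals of Statistics*, 9, 1135–1151.

Wang, H., Li, R. and Tsai, C.-L. (2007). Tuning parameter selectors for the smoothly clipped absolute deviation method. *Biometrika*, 94, 553–568.

Zhang, C.-H. (2010). Nearly unbiased variable selection under minimax concave penalty. *Annals of Statistics*, 38, 894–942.

Zhang, Y., Li, R. and Tsai, C.-L. (2010). Regularization parameter selections via generalized information criterion. *Journal of the American Statistical Association*, 105, 312–323.

Zhou, Q. (2014). Monte Carlo simulation for Lasso-type problems by estimator augmentation. arXiv:1401.4425.

Zou, H., Hastie, T. and Tibshirani, R. (2007). On the "degrees of freedom" of the lasso. *Annals of Statistics*, 35, 2173–2192.
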